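# Semiparametric Efficiency of Regression-Adjusted Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear regression adjustment of approximate Bayesian computation for independent data from a simulator with infinite-dimensional unknowns. These are a latent distribution and a parameter, possibly a function, on which the model depends smoothly. Parameters are drawn from a proposal centred at a pilot estimate, and every draw is kept, without weights. If the proposal covers the truth and contracts at a suitable rate, and enough summaries and simulations are used, then least squares recovers the efficient influence function of a differentiable target. The adjusted sample is then centred at a semiparametrically efficient estimator and is calibrated. When the smooth parameter is finite-dimensional with nonsingular efficient information, iterating the adjustment allows the pilot to converge arbitrarily slowly, given a bound on its error. For simulators on the $k$-dimensional cube with positive densities having $r$ derivatives, $n^{k/(2r)+o(1)}$ pseudo data sets of size $n$ then suffice. For pilots that converge more slowly than any power of $n$, this exponent is optimal: with a smaller one, no method that treats the simulator as a black box is root-$n$ consistent throughout the class.

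**Keywords:** Approximate Bayesian computation; Dirichlet process; Efficient influence function; Latent variable model; Simulation cost.

## 1. Introduction

Simulation models often have components for which no parametric form is credible, such as the distribution of a random effect or of a service time. Leaving such a component unrestricted makes the parameter infinite-dimensional. One would like to know whether likelihood-free methods can then still give efficient estimates and valid intervals for the quantities of interest, and how much simulation this takes.

Approximate Bayesian computation simulates pairs of parameters and summary statistics, and retains the parameters whose summaries lie within some bandwidth of the observed summary. The adjustment of Beaumont et al. (2002) regresses the parameter on the summary, and uses the fitted slope to correct each retained value for the remaining discrepancy.

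The large-sample behaviour of these methods is well understood when the parameter and the summary have fixed dimension. For summaries converging at rate $n^{-1/2}$, the unadjusted method needs a bandwidth $o(n^{-1/2})$ to be calibrated, and then rejects almost everything (Frazier et al., 2018; Li & Fearnhead, 2018b). Li & Fearnhead (2018a) showed that after adjustment a bandwidth $o(n^{-3/10})$ is enough, so that a good location-scale proposal can have acceptance probability tending to one. Lawless et al. (2023) allow summaries with different rates. Efficiency in this literature is relative to the chosen summary. For infinite-dimensional parameters, Nguyen (2026) obtains minimax contraction rates, with a sufficient simulation budget that is exponential in the number of summaries, and notes that regression adjustment requires a separate analysis.

Our starting point is the slack in the bandwidth found by Li & Fearnhead (2018a). An unknown function cannot be located to within $n^{-1/2}$. Semiparametric theory overcomes this with a linear correction based on the efficient influence function, whose calculation ordinarily needs the likelihood and the solution of an integral equation. We show that the regression adjustment performs this correction automatically.

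Informally, our results are as follows. The data are independent. Each observation is produced by drawing a latent variable from an unknown distribution $G$ and passing it to a simulator with parameter $\theta$, which may itself be a function. The proposal has spread $\sigma$ for $\theta$ and $\tau\ge\sigma$ for $G$, and it must cover the truth. In particular, its centre for $G$ must be within constant factors of the true latent distribution.

Suppose that $n^{1/2}\sigma\to\infty$ and $n^{1/2}\sigma\tau\to0$, that the target is differentiable, and that there are enough summaries and simulations. Theorem 1 shows that the adjusted sample is calibrated and attains the efficiency bound for the full data. No smoothness of $G$ and no bounded inverse of an information operator is needed. For finite-dimensional $\theta$ with nonsingular efficient information, Theorem 2 constructs such a proposal from a pilot whose error bound tends to zero arbitrarily slowly. This matters because latent distributions can often be estimated only at logarithmic rates. For smooth simulators on a cube and slowly converging pilots, Theorem 3 determines the exponent of the number of simulations that any black-box method requires, and shows that regression adjustment attains it. Section 4 gives an example in which the adjusted sample is calibrated although the exact posterior, with the proposal as prior, has coverage tending to zero.

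Several ingredients have precedents. Nott et al. (2014) interpret the adjustment as a Bayes linear analysis, and Thornton et al. (2017) use a data-dependent proposal without importance weights. That a nuisance parameter entering the model linearly needs no convergence rate is classical (Bickel, 1982; van der Vaart, 1998, Ch. 25). The corresponding estimating equations for latent variable models are developed by Bonhomme (2012) and Argañaraz & Escanciano (2025), who work with the conditional likelihood. Franssen et al. (2024) prove a Bernstein–von Mises theorem for exact posteriors in semiparametric mixtures and verify it in two models.

Carone et al. (2019), Hirshberg & Wager (2021) and Chernozhukov et al. (2022) automate influence-function corrections when the model or the functional is explicit, and Yiu et al. (2023) apply a known influence function to posterior draws. Forneron (2023) studies simulated moments with a sieve. Melnychuk et al. (2026) and Yan et al. (2026) study semiparametric inference with pretrained networks. We know of no earlier semiparametric efficiency theorem for approximate Bayesian computation, nor of matching bounds on its simulation cost.

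## 2. Notation and Set-up

Observations and latent variables take values in Polish spaces $\mathcal Y$ and $\mathcal Z$. Given $z$ and a parameter $\theta$ in a separable Banach space $\mathbb B$, the simulator returns a draw from $P_\theta(\cdot\mid z)$. Norms on $\mathbb B$, and of forms on $\mathbb B$, are written $|\cdot|$. The data $y_1,\ldots,y_n$ are independent draws from $P_0=P_{\theta_0,G_0}$, where
$$
P_{\theta,G}=\int P_\theta(\cdot\mid z)\,dG(z).
$$
Either $\theta$ or $G$ may be absent. We write $Pf=\int f\,dP$, and $E_0$ for expectation under the true joint law of $(Y,Z)$. The target is
$$
\psi(\theta,G)=\int\gamma_\theta(z)\,dG(z),\qquad \psi_0=\psi(\theta_0,G_0),
$$
for a known real function $\gamma_\theta$. This includes smooth functions of $\theta$, moments of the latent distribution and average effects. Dots denote derivatives in $\theta$, and the subscript is omitted at $\theta_0$.

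**Condition 1.** On a ball around $\theta_0$, the log-likelihood ratio $\ell_\theta(y,z)=\log\{dP_\theta(\cdot\mid z)/dP_{\theta_0}(\cdot\mid z)\}(y)$ exists and is twice continuously Fréchet differentiable in $\theta$. For some function $M\ge1$,
$$
|\dot\ell_\theta(y,z)|\le M(y),\qquad |\ddot\ell_\theta(y,z)|\le M(y)^2,\qquad \sup_{\theta,z}P_\theta(M^4\mid z)<\infty .
$$

**Condition 2.** On the same ball, $\gamma_\theta(z)$ is twice continuously differentiable in $\theta$. It and both derivatives are bounded uniformly in $(\theta,z)$.

A direction is a pair $(a,\kappa)$, where $a\in\mathbb B$ and $\kappa$ is a bounded function with $G_0\kappa=0$. Its score and the corresponding derivative of the target are
$$
A(a,\kappa)(y)=E_0\{\dot\ell(Y,Z)[a]+\kappa(Z)\mid Y=y\},\qquad \dot\psi(a,\kappa)=G_0(\dot\gamma[a]+\gamma\kappa).
$$
Let $V$ be the smallest constant such that $\dot\psi(a,\kappa)^2\le V\,P_0A(a,\kappa)^2$ for all directions, with $V=\infty$ if there is none.

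**Condition 3.** We have $0<V<\infty$.

By the Riesz theorem there is then a unique $\tilde\psi$ in the $L^2(P_0)$-closure of the scores such that $P_0\{\tilde\psi A(a,\kappa)\}=\dot\psi(a,\kappa)$ for all directions. This is the efficient influence function. Its variance $V$ is the smallest asymptotic variance of any regular estimator based on the full data (van der Vaart, 1998, §25.3). Scores have mean zero, so taking $a=0$ and then $\kappa=0$ gives
$$
E_0\{\tilde\psi(Y)\mid Z\}=\gamma(Z)-\psi_0,\qquad E_0(\tilde\psi\dot\ell)=G_0\dot\gamma. \tag{1}
$$

We use a location-scale proposal. Fix vectors $e_j$ with dense span in $\mathbb B$ such that, for every bounded sequence $(x_j)$, the series $\sum x_je_j$ converges and has norm at most a constant times $\sup|x_j|$. If $\mathbb B=\mathbb R^p$, take the coordinate vectors. Given a centre $(\mu,H)$, where $H$ is a distribution on $\mathcal Z$, and scales $0<\sigma\le\tau<1$, draw independently
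$$
\theta=\mu+\sigma\sum_jU_je_j,\qquad G\sim{\rm DP}\{(\tau^{-2}-1)H\}. \tag{2}
$$
Here the $U_j$ are independent and uniform on $[-3^{1/2},3^{1/2}]$, and DP is the Dirichlet process with the stated base measure. We say that the proposal *covers the truth* if $g=dG_0/dH$ exists and, for some coefficients $c_j$ and a constant $L$ not depending on $n$,
$$
\theta_0-\mu=\sigma\sum_jc_je_j,\quad \sum_jc_j^2\le1,\qquad L^{-1}\le g\le L,\quad H(g-1)^2\le\tau^2 . \tag{3}
$$
Increasing either scale preserves (3).

The summary $s$ of a data set is the sample mean of a vector $\phi$ of $d$ bounded functions, which may depend on $\sigma$. Let $\mathcal F_\sigma$ be the span of these functions and the constants.

A *run* on $m$ observations with summary $s_{\rm obs}$ proceeds as follows. Draw $(\theta_i,G_i)$ from (2), for $i=1,\ldots,N$. Simulate $m$ observations from each $P_{\theta_i,G_i}$, with summary $s_i$, and put $\psi_i=\psi(\theta_i,G_i)$. Regress $\psi_i$ on $s_i$ by ordinary least squares, taking the minimum-norm solution $(\hat\alpha,\hat\beta)$ if there are several, and return
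$$
\psi_i^*=\psi_i-\hat\beta^{T}(s_i-s_{\rm obs}),\qquad i=1,\ldots,N.
$$
This is the adjustment of Beaumont et al. (2002), with the proposal as prior and with every draw accepted. Denote the mean of the $\psi_i^*$ by $\hat\psi$, and put $\hat f=\hat\alpha+\hat\beta^T\phi$.

Let $I$ be the indicator of $\{y:M(y)\le1/\sigma\}$.

**Condition 4.** There are $f_\sigma\in\mathcal F_\sigma$ with $f_\sigma=f_\sigma I$ such that, as $\sigma\to0$,
$$
P_0(f_\sigma-\tilde\psi)^2\to0,\qquad E_0\big[\{E_0(f_\sigma-\tilde\psi\mid Z)\}^2\big]=O(\sigma^2),\qquad |E_0\{(f_\sigma-\tilde\psi)\dot\ell\}|=O(\sigma).
$$

For a simulated summary $s$, put $x=(1,s^T)^T$. Its leverage is $\Lambda=x^T\{E(xx^T)\}^-x$, where the superscript denotes a generalized inverse.

**Condition 5.** Whenever the proposal covers the truth, $N\ge24B\log(nB)$ for some $B$ with $E\{\Lambda1(\Lambda>B)\}\le1/4$.

Condition 1 is of Cramér type, and the algorithm never evaluates any quantity in it. It holds, for example, in normal errors-in-variables models with a bounded latent variable. It also holds with $M=2q$ when the output is an arbitrary function of $q$ independent inputs with density proportional to $e^\theta$, where $\theta\in C[0,1]$. In that case the derivatives of $\ell_\theta$ are differences of conditional and unconditional means and covariances.

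Condition 4 asks only that there be enough summaries, and adding more never violates it. If $\mathcal Y$ is Euclidean and $M$ is continuous, it holds for sufficiently fine and extensive histograms. Indeed, $\tilde\psi1(M<1/\sigma)$ satisfies the three bounds by the Cauchy–Schwarz inequality. It can be approximated within $\sigma$ in $L^2(P_0)$ by a dyadic step function supported in the open set $\{M<1/\sigma\}$.

Condition 5 asks that the regression be stable. The mean of $\Lambda$ is at most $d+1$, so a finite $B$ always exists. Section 3.3 gives explicit choices satisfying Conditions 4 and 5.

## 3. Asymptotics of the Regression Adjustment

### 3.1. Efficiency and Calibration

The main result describes the adjusted sample, including the error from estimating the regression coefficients.

**Theorem 1.** *Assume Conditions 1–5 and take $m=n$. Let $\sigma_n\le\tau_n$ satisfy*
$$
n^{1/2}\sigma_n\to\infty,\qquad n^{1/2}\sigma_n\tau_n\to0. \tag{4}
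$$
*Suppose that the centre of the proposal is independent of the data, and that (3) holds with probability tending to one. Then, as $n\to\infty$:*

*(i) $\hat\psi=\psi_0+n^{-1}\sum_{i=1}^n\tilde\psi(y_i)+o_p(n^{-1/2})$;*

*(ii) in probability,*
$$
\sup_t\Big|\frac1N\sum_{i=1}^N1\{n^{1/2}(\psi_i^*-\hat\psi)\le t\}-\Phi(t/V^{1/2})\Big|\to0,\qquad \frac nN\sum_{i=1}^N(\psi_i^*-\hat\psi)^2\to V,
$$
*where $\Phi$ is the standard normal distribution function;*

*(iii) $P_0\{(\hat f-\psi_0-\tilde\psi)^2I\}\to0$ in probability.*

By (i), $\hat\psi$ is regular and efficient. By (i) and (ii), intervals formed from quantiles of the adjusted sample have asymptotically their nominal coverage and the efficient length. Part (iii) says that the fitted regression estimates the efficient influence function.

The reason is that the population least squares criterion for $f\in\mathcal F_\sigma$ is
$$
R(f)=E\{\psi(\theta,G)-P_{\theta,G}f\}^2+n^{-1}E\,{\rm var}_{\theta,G}(f). \tag{5}
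$$
Because the proposal is much wider than $n^{-1/2}$, the first term forces $f$ to be nearly unbiased, which is the content of (1). Among nearly unbiased functions, the second term selects the one with least variance.

With $\sigma_n=\tau_n$, (4) requires the scales to be $o(n^{-1/4})$, the usual rate for a nuisance parameter that enters nonlinearly. At the other extreme, $\tau_n$ may tend to zero arbitrarily slowly if $\sigma_n$ is close to $n^{-1/2}$.

Condition 3 may be hard to check for an intractable model, so it is useful to know what happens without it. The quantity $R(\hat f)$ is the mean of $(\psi^*-\hat\psi)^2$ when the fitted adjustment is applied to a fresh simulation.

**Proposition 1.** *Assume Conditions 1 and 2 and $0<V\le\infty$, and let $m=n$ and the proposal be as in Theorem 1. For any summaries and any $N$, we have $\hat\psi-\psi_0=O_p\{R(\hat f)^{1/2}\}$. If $V=\infty$, then $nR(\hat f)\to\infty$ in probability.*

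Thus the spread of freshly adjusted draws does not understate the order of the error, even when the target cannot be estimated regularly.

### 3.2. Constructing the Proposal

Li & Fearnhead (2018a) single out the choice of the centre as the main practical difficulty. We now let $\theta\in\mathbb R^p$, and show that the adjustment can itself supply a centre of the accuracy required by (4).

Call $(\mu_0,H)$ a *pilot of accuracy* $\tau=\tau_n$ if it depends only on the first $o(n)$ observations and satisfies (3) with $\sigma=\tau$, with probability tending to one. Suppose that $\tau\to0$ and, enlarging $\tau$ if necessary, that $\tau\ge n^{-1/4}$. Put
$$
\sigma_{(j)}=2^{-j}\tau,\qquad m_j=\lceil\tau^{-1}\sigma_{(j)}^{-2}\rceil,\qquad K=\max\{j:\sigma_{(j)}\ge n^{-1/2}\tau^{-3/4}\}.
$$
The iterated adjustment has two steps, and keeps $H$ and $\tau$ fixed throughout.

*Step 1.* For $j=0,\ldots,K-1$, take $2(K-j)-1$ unused blocks of $m_j$ observations. On each block make an independent run with centre $\mu_j$ and scale $\sigma_{(j)}$, using the coordinates of $\theta$ as targets. Let $\mu_{j+1}$ be the coordinatewise median of the adjusted means.

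*Step 2.* Make one run for $\psi$ on all remaining observations, with centre $\mu_K$ and scale $\sigma_{(K)}$.

**Theorem 2.** *Let $\theta\in\mathbb R^p$. Assume Conditions 1–4 for $\psi$ and for each coordinate of $\theta$, and Condition 5 in each run. Given a pilot of accuracy $\tau_n\to0$ with $\tau_n\ge n^{-1/4}$, the output of the iterated adjustment satisfies all the conclusions of Theorem 1. If every run uses the same $N$, the total number of simulated observations is $\{1+o(1)\}Nn$.*

Condition 3 for the coordinates of $\theta$ means that the efficient information matrix is nonsingular. In an identifiable model, a very small rejection sampler provides the pilot.

**Proposition 2.** *Let $\nu$ be a distribution on $\mathcal Z$. Suppose that $(\theta_0,dG_0/d\nu)$ lies in a compact set $\mathcal K\subset\mathbb R^p\times L^2(\nu)$ whose densities are uniformly bounded away from zero and infinity. Suppose also that the map to $P_{\theta,G}$ is one-to-one and weakly continuous on $\mathcal K$.*

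*Let $\rho(P,P')=\sum_{j\ge1}2^{-j}|Pt_j-P't_j|$, where the $t_j$ are continuous, bounded by one, and separate probability measures. Draw $\lceil\log n\rceil$ parameters from a prior with support $\mathcal K$, and simulate $\lceil n^{1/2}\rceil$ observations from each. Keep the parameter whose empirical distribution is $\rho$-nearest to that of the first $\lceil n^{1/2}\rceil$ observations.*

*This gives a pilot of accuracy $\tau_n$, for some $\tau_n\to0$ that is the same for all true values in $\mathcal K$.*

### 3.3. The Number of Simulations

With a finite-dimensional parameter and summary, the number of pseudo data sets may grow arbitrarily slowly (Li & Fearnhead, 2018a). An unknown latent distribution has a price, which we now determine.

Fix positive integers $k$ and $r$. Fix also a nonincreasing sequence $\tau_n\to0$ in $(0,1)$ such that $n^\eta\tau_n\to\infty$ for every $\eta>0$. Let $\mathcal M(k,r)$ be the class of problems with the following properties:

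- $\mathcal Y=\mathcal Z=[0,1]^k$ and $\theta\in\mathbb R^p$, for some $p\ge0$.
- The simulator has a positive Lebesgue density $p_\theta(y\mid z)$, and $\theta\mapsto p_\theta$ is twice continuously differentiable as a map into $C^r([0,1]^{2k})$.
- $G_0$ has a Lebesgue density bounded away from zero and infinity.
- Conditions 2 and 3 hold for $\psi$ and for each coordinate of $\theta$.
- A pilot of accuracy $\tau_n$ is supplied.

A *black-box method* receives $\gamma_\theta$, the pilot and the data. It learns about the simulator only through calls, each of which submits a pair $(\theta,z)$ and returns one independent draw from $P_\theta(\cdot\mid z)$. The calls may be chosen adaptively and at random. A pseudo data set of size $n$ costs $n$ calls.

**Theorem 3.** *(i) Let $\mathcal F_\sigma$ consist of the functions that are polynomials of degree less than $r$ on each of $\lceil\sigma^{-1/r}\rceil^k$ congruent cubes partitioning $\mathcal Y$, and let*
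$$
N=\lceil n^{k/(2r)}\tau_n^{-4}(\log n)^3\rceil .
$$
*For every problem in $\mathcal M(k,r)$, the iterated adjustment satisfies all the conclusions of Theorem 1. It makes $n^{1+k/(2r)+o(1)}$ calls.*

*(ii) For every $\eta>0$ there is $\delta>0$ with the following property. For any black-box estimator $\check\psi_n$ that makes at most $n^{1+k/(2r)-\eta}$ calls, there is a problem in $\mathcal M(k,r)$ for which*
$$
\limsup_{n\to\infty}\ {\rm pr}\big(|\check\psi_n-\psi_0|\ge n^{-1/2+\delta}\big)\ge1/2 .
$$

In (ii) the simulator, the target and the true parameter do not change with $n$. The bound applies to any use of the simulations, including synthetic likelihood and neural estimators. Below the exponent $k/(2r)$, none of them attains even the root-$n$ rate throughout the class. Above it, ordinary least squares is efficient and calibrated. The exponent tends to zero as the simulator becomes smoother, and it involves no smoothness of $G_0$ or of $\tilde\psi$.

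## 4. An Example

Theorem 1 cannot be deduced by comparing the adjusted sample with an exact posterior, because that posterior can fail. The following missing-data example is in the spirit of Robins & Ritov (1997), and of the inconsistency of Dirichlet priors under bivariate censoring discussed by Ghosh et al. (2006).

There is no $\theta$. Let $Z=(X,W)\in[0,1]\times\{0,1\}$ and $Y=(X,T,TW)$, where $T$ is an independent fair coin. The target is $\psi=G(W=1)$. Under $G_0$, $X$ is uniform and $W$ is an independent fair coin. The function $2T(W-1/2)$ is the score of $\kappa=2W-1$ and satisfies (1). It therefore equals $\tilde\psi$, and $V=1/2$.

Let $\tau=1/\log n$, and let $H$ differ from $G_0$ only in that $H(W=1)=1/2+\tau/4$. Then (3) holds, and so does (4) with $\sigma=(n\tau)^{-1/2}$. Condition 4 holds for any summaries that include the means of $T$ and $TW$, however many others are added. With $N$ as in Condition 5, the adjusted sample is efficient and calibrated.

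Now use the same Dirichlet process as a prior and condition on the full data. The observed values of $X$ are almost surely distinct, and hence so are the latent variables. Under the prior, distinct latent variables are independent draws from $H$. A posteriori, the unobserved values of $W$ are therefore independent with mean $1/2+\tau/4$. Given all the latent variables, $\psi$ has variance at most $1/n$, and its mean is within $1/(n\tau^2)$ of the average of the $W_i$. The exact posterior thus concentrates within $O_p(n^{-1/2})$ of $1/2+\tau/8$. The coverage of its equal-tailed intervals tends to zero.

## 5. Discussion

These results suggest giving the regression many summaries, and letting the proposal vary the nuisance components by at least their estimation error. The variation is needed because the regression learns to remove the effect of a nuisance direction only if the simulations move in that direction.

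There are several limitations. The data are independent, and the results concern an unweighted sample from a localized proposal, not a kernel-weighted posterior under a fixed prior. The two-sided bound in (3) in effect requires the support of $G_0$ to be known. The user must supply a bound on the error of the pilot, although for finite-dimensional $\theta$ any valid bound tending to zero will do. For infinite-dimensional $\theta$ we assume a pilot and do not construct one. Finally, Theorem 3 does not give the optimal cost when the pilot converges at a polynomial rate.

## Appendix

### Proof of Results from Section 3.1

We fix a proposal satisfying (3), with $\sigma\le\tau$ and $\tau$ small. Constants $C$ do not depend on this proposal, on $m$ or $N$, or on the function $f$ under consideration. Limits hold along every deterministic sequence of such proposals, and hence uniformly over them. Random centres can therefore be handled by conditioning.

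Write $P=P_{\theta,G}$, $\psi=\psi(\theta,G)$ and $u=\theta-\theta_0$ for a draw from the proposal, so that $|u|\le C\sigma$. Let $\mathbb P$ be the empirical distribution of $m$ draws from $P$, and let $E$ denote expectation over the proposal and these draws. The empirical distributions of the $i$th pseudo data set and of the data are $\mathbb P_i$ and $\mathbb P_{\rm obs}$. Then
$$
\hat\psi=\mathbb P_{\rm obs}\hat f,\qquad \psi_i^*-\hat\psi=\psi_i-\mathbb P_i\hat f .
$$
Put $\bar P=E(P)$, $\|f\|^2=\bar Pf^2$ and $\|f\|_*^2=E(\mathbb Pf)^2$. Since $\|f\|_*^2=E(Pf)^2+m^{-1}E\,{\rm var}_P(f)$,
$$
E(Pf)^2\le\|f\|_*^2,\qquad \|f\|^2\le m\|f\|_*^2 . \tag{A1}
$$
For $h,h'\in L^2(H)$, the moments of the Dirichlet process (Ferguson, 1973) are $E(Gh)=Hh$ and ${\rm cov}(Gh,Gh')=\tau^2{\rm cov}_H(h,h')$. Together with (3), they give
$$
\{(H-G_0)h\}^2\le\tau^2Hh^2,\qquad E\{(G-G_0)h\}^2\le2\tau^2Hh^2 . \tag{A2}
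$$
By Condition 2,
$$
\psi=G\gamma+G\dot\gamma[u]+O(\sigma^2),\qquad E(\psi-\psi_0)^2\le C\tau^2. \tag{A3}
$$

The first lemma gives a similar expansion of $Pf$. For bounded $f$, define $h_f(z)=P_{\theta_0}(fI\mid z)$ and $\dot h_f(z)=P_{\theta_0}(fI\dot\ell\mid z)$.

**Lemma 1.** *Assume Condition 1. For every bounded $f$:*

*(a) $P_0(f^2I)+H(h_f^2+|\dot h_f|^2)\le C\|f\|^2$;*

*(b) $E(Pf-Gh_f-G\dot h_f[u])^2\le C\sigma^4\|f\|^2$;*

*(c) $\bar P(fI)=E_0(fI\Gamma)$, for a function $\Gamma(y,z)$ not depending on $f$, with $0\le I\Gamma\le C$ and $E_0(I|\Gamma-1|)\le C\tau$.*

*Proof.* Where $I=1$ we have $M|u|\le C$, so the log-likelihood ratio is bounded along the segment from $\theta_0$ to $\theta$. Taylor's theorem then gives $|e^{\ell_\theta}-1-\dot\ell[u]|\le C\sigma^2M^2$ there. Markov's inequality gives $P_\theta(I=0\mid z)\le C\sigma^4$. By the Cauchy–Schwarz inequality, for every $z$,
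$$
h_f^2+|\dot h_f|^2\le CP_{\theta_0}(f^2I\mid z)\le CP_\theta(f^2\mid z),
$$
$$
\{P_\theta(f\mid z)-h_f-\dot h_f[u]\}^2\le C\sigma^4P_\theta(f^2\mid z).
$$
Averaging the first line over $\theta$ and $z\sim H$, and using $G_0\le LH$, proves (a). The second line, Jensen's inequality and $E(G)=H$ prove (b).

For (c), take $\Gamma=g^{-1}E(e^{\ell_\theta})$. Where $I=1$, it is bounded and satisfies $|\Gamma-1|\le C(\sigma M+|g-1|)$. ∎

The next lemma represents the truth, and each score, as a signed average over the proposal. Part (b) plays the role of the integration by parts in the van Trees inequality.

**Lemma 2.** *Assume Conditions 1 and 2.*

*(a) There is a random variable $w$ with $Ew^2\le4$ such that, for all bounded $f$,*
$$
|E(wPf)-P_0(fI)|\le C\sigma^2\|f\|,\qquad |E(w\psi)-\psi_0|\le C\sigma^2 .
$$

*(b) Let $(a,\kappa)$ be a direction in which $a=\sum a_je_j$ is a finite sum. There is a random variable $v$ with $Ev^2\le C'\sigma^{-2}$ such that, for all bounded $f$,*
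$$
|E(vPf)-P_0\{fIA(a,\kappa)\}|\le C'\tau\|f\|,\qquad |E(v\psi)-\dot\psi(a,\kappa)|\le C'\tau .
$$
*Here $C'$ may depend on the direction.*

*Proof.* Take
$$
w=\Big(1+\sum_jc_jU_j\Big)\{1+\tau^{-2}(G-H)g\}.
$$
The two factors are independent, with mean one and, by (3), second moment at most two. The product of the first factor and $u$ has mean $\mu-\theta_0+\sigma\sum c_je_j=0$. The product of the second factor and $Gh$ has mean $Hh+{\rm cov}_H(g,h)=G_0h$. Hence, for square-integrable $h$ and $\dot h$,
$$
E\{w(Gh+G\dot h[u])\}=G_0h .
$$
Part (a) follows from Lemma 1(b) and (A3).

For (b), take $v=\sigma^{-1}\sum a_jU_j+\tau^{-2}(G-H)\kappa$. Then $Ev^2\le C'(\sigma^{-2}+\tau^{-2})$, and
$$
E\{v(Gh+G\dot h[u])\}=H\dot h[a]+{\rm cov}_H(\kappa,\,h+\dot h[\mu-\theta_0]).
$$
By (A2), $G_0\kappa=0$ and $\sigma\le\tau$, this differs from $G_0(\dot h[a]+\kappa h)$ by at most $C'\tau\{H(h^2+|\dot h|^2)\}^{1/2}$. The quantity $G_0(\dot h[a]+\kappa h)$ equals $P_0\{fIA(a,\kappa)\}$ for the pair $(h_f,\dot h_f)$, and equals $\dot\psi(a,\kappa)$ for the pair $(\gamma,\dot\gamma)$. The remainders in Lemma 1(b) and (A3) contribute at most $C'\sigma\|f\|$ and $C'\sigma$ respectively. ∎

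It follows that a linear statistic which is small on the simulations is also small on the observed data, with a constant that does not depend on the number of summaries.

**Lemma 3.** *Assume Conditions 1 and 2, and let $m\sigma^4\le1$.*

*(a) With probability at least $1-Cm\sigma^4$, we have $I=1$ at all $m$ observations. For every bounded $f$, $E_0\{\mathbb P_{\rm obs}(fI)\}^2\le C\|f\|_*^2$.*

*(b) Let $\Omega$ be the event that $N^{-1}\sum_i(\mathbb P_if)^2\ge\|f\|_*^2/2$ for all $f\in\mathcal F_\sigma$. Under Condition 5, ${\rm pr}(\Omega)\ge1-2/n$.*

*Proof.* The first claim is a union bound. By Lemma 2(a) and (A1),
$$
|P_0(fI)|\le2\|f\|_*+C\sigma^2m^{1/2}\|f\|_*\le C\|f\|_* .
$$
By Lemma 1(a) and (A1), the variance of $\mathbb P_{\rm obs}(fI)$ is at most $C\|f\|^2/m\le C\|f\|_*^2$. This proves (a).

For (b), choose a basis of $\mathcal F_\sigma$, modulo functions of norm zero, that is orthonormal for $\|\cdot\|_*$. Let $X$ be the vector of its means under $\mathbb P$, and let $D$ be its dimension. Then $E(XX^T)$ is the identity and $|X|^2=\Lambda\ge1$. It follows that $B\ge1$ and $D=E\Lambda\le2B$.

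We use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent nonnegative definite $D\times D$ matrices have norm at most $B$, and that the expectation of their sum has least eigenvalue $\lambda$. Then, for $0<t<1$, the least eigenvalue of the sum is below $t\lambda$ with probability at most $D\exp\{-(1-t)^2\lambda/(2B)\}$.

For the matrices $X_iX_i^T1(\Lambda_i\le B)$ we have $\lambda\ge3N/4$. Taking $t=2/3$ gives ${\rm pr}(\Omega^c)\le2B\exp\{-N/(24B)\}\le2/n$. ∎

We compare the fitted regression with $f^\circ=\psi_0+f_\sigma-P_0f_\sigma\in\mathcal F_\sigma$. Its bias and residual are
$$
b=\psi-Pf^\circ,\qquad \xi=\psi-\mathbb Pf^\circ=b-(\mathbb P-P)f_\sigma .
$$

**Lemma 4.** *Assume Conditions 1–4.*

*(a) $Eb^2\le C\sigma^2\tau^2$ and $E\xi^2\le C(\sigma^2\tau^2+m^{-1})$.*

*If also $m=n$ and (4) holds, then:*

*(b) $n^{1/2}\xi\to N(0,V)$ in distribution and $nE\xi^2\to V$;*

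*(c) $|E(\xi\,\mathbb Pf)|\le o(n^{-1/2})\|f\|_*$, uniformly over bounded $f$.*

*Proof.* Since $f_\sigma=f_\sigma I$, Lemma 1(c) gives $\|f_\sigma\|\le C$. Put $\zeta=\gamma-\psi_0-h_{f_\sigma}$ and $\dot\zeta=\dot\gamma-\dot h_{f_\sigma}$. By (1), Condition 4, $H\le LG_0$ and Lemma 1(a),
$$
G_0\zeta=-P_0f_\sigma,\qquad H\zeta^2\le C\sigma^2,\qquad |G_0\dot\zeta|\le C\sigma,\qquad H|\dot\zeta|^2\le C .
$$
By Lemma 1(b) and (A3), up to a remainder with mean square $O(\sigma^4)$,
$$
b=(G-G_0)\zeta+G_0\dot\zeta[u]+(G-G_0)\dot\zeta[u].
$$
Applying (A2) conditionally on $u$ bounds $Eb^2$. Since $E\xi^2=Eb^2+m^{-1}E\,{\rm var}_P(f_\sigma)$, part (a) follows.

For (b), note that (4) implies $\tau\to0$ and $nEb^2\to0$. Also $Pf_\sigma=\psi-\psi_0-b+P_0f_\sigma\to0$ in mean square. For any fixed bounded $t$, Lemma 1(b) and (A2) show that $P(tI)\to P_0t$ in mean, while Lemma 1(c) gives
$$
E|Pf_\sigma^2-P(tI)|\le CP_0|f_\sigma^2-t|\to CP_0|\tilde\psi^2-t| .
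$$
Letting $t$ approach $\tilde\psi^2$ in $L^1(P_0)$ shows that ${\rm var}_P(f_\sigma)\to V$ in mean. Hence $nE\xi^2\to V$.

The functions $f_\sigma^2$ are uniformly integrable under $P_0$. By Lemma 1(c), therefore, $EP\{f_\sigma^21(|f_\sigma|>\eta n^{1/2})\}\to0$ for every $\eta>0$. Lindeberg's theorem, applied conditionally on $P$, completes the proof of (b).

For (c), conditioning on $P$ gives
$$
E(\xi\,\mathbb Pf)=E(b\,Pf)+n^{-1}E(Pf_\sigma\,Pf)-n^{-1}\bar P(f_\sigma f).
$$
The first two terms are at most $C(\sigma\tau+n^{-1})\|f\|_*$ in absolute value. For the third, Lemma 1(a), Lemma 1(c) and uniform integrability give
$$
|\bar P(f_\sigma f)-P_0(f_\sigma f)|\le C\|f\|\,[E_0\{f_\sigma^2(\Gamma-1)^2\}]^{1/2}=o(1)\|f\| .
$$
Fix $\eta>0$. The $e_j$ have dense span and $A(a,\kappa)$ is continuous in $a$, so there is a direction as in Lemma 2(b) whose score is within $\eta$ of $\tilde\psi$ in $L^2(P_0)$. For this direction,
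$$
|P_0(f_\sigma f)|\le|E(vPf)|+\{C\eta+o(1)\}\|f\|,
$$
where $C$ does not depend on the direction. By (A1),
$$
|\bar P(f_\sigma f)|\le\big[C'\sigma^{-1}+\{C\eta+o(1)\}n^{1/2}\big]\|f\|_* .
$$
Since $\sigma^{-1}=o(n^{1/2})$ and $\eta$ is arbitrary, (c) follows. ∎

*Proof of Theorem 1.* Put $\Delta=\hat f-f^\circ$. For $x\in\mathbb R^N$ let $|x|_N^2=N^{-1}\sum x_i^2$, and let $\Pi$ be the orthogonal projection onto the span of the regressors. Write $\xi$ also for the vector $(\xi_1,\ldots,\xi_N)$. The vector with entries $\mathbb P_i\Delta$ is then $\Pi\xi$. On $\Omega$,
$$
\|\Delta\|_*^2\le2|\Pi\xi|_N^2,\qquad |\Pi x|_N^2\le2\Big|N^{-1}\sum_iX_ix_i\Big|^2 . \tag{A4}
$$
Split $\xi=\xi'+\xi''$, where $\xi'=\xi1(n^{1/2}|\xi|\le t)$. Apply the second bound in (A4) to $\xi'$, and use $|\Pi\xi''|_N\le|\xi''|_N$. Bessel's inequality gives $|E(X\xi'')|^2\le E\xi''^2$, so
$$
n^{1/2}E(1_\Omega|\Pi\xi|_N)\le C\big\{n^{1/2}|E(X\xi)|+t(D/N)^{1/2}+(nE\xi''^2)^{1/2}\big\}.
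$$
The first term tends to zero by Lemma 4(c). The second does so because $D/N\le1/(12\log n)$. Lemma 4(b) implies that $n\xi^2$ is uniformly integrable, so the third is uniformly small for large $t$. Thus both $|\Pi\xi|_N$ and $\|\Delta\|_*$ are $o_p(n^{-1/2})$.

The function $\Delta$ is independent of the data, and $n\sigma^4\to0$. Lemma 3(a), applied conditionally on $\Delta$, gives $\mathbb P_{\rm obs}\Delta=o_p(n^{-1/2})$. Now
$$
\hat\psi-\psi_0=(\mathbb P_{\rm obs}-P_0)f_\sigma+\mathbb P_{\rm obs}\Delta, \tag{A5}
$$
and $f_\sigma\to\tilde\psi$ in $L^2(P_0)$. This proves (i).

By Lemma 4(b) and the weak law of large numbers for uniformly integrable arrays, the empirical distribution of the $n^{1/2}\xi_i$ converges weakly in probability to $N(0,V)$, and its second moment converges to $V$. We have $\psi_i^*-\hat\psi=\xi_i-(\Pi\xi)_i$ and $n^{1/2}|\Pi\xi|_N=o_p(1)$, so the same holds for the $n^{1/2}(\psi_i^*-\hat\psi)$. The limit is continuous, so the distribution functions converge uniformly. This proves (ii).

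Finally, $P_0(\Delta^2I)\le Cn\|\Delta\|_*^2=o_p(1)$ by Lemma 1(a) and (A1), which gives (iii). ∎

*Proof of Proposition 1.* After subtracting a constant, we may assume that $\psi_0=0$. For bounded $f$, put $b_f=\psi-Pf$. By (5) and (A3),
$$
Eb_f^2\le R(f),\qquad \|f\|^2\le3nR(f)+C\tau^2 .
$$
Apply Lemmas 2(b) and 1(a) to $E(v\psi)=E(vb_f)+E(vPf)$. Uniformly in $f$,
$$
|\dot\psi(a,\kappa)|\le\big[C\{P_0A(a,\kappa)^2\}^{1/2}+o(1)\big]\{nR(f)\}^{1/2}+o(1),
$$
where $C$ does not depend on the direction. By continuity, the directions allowed in Lemma 2(b) determine $V$. Hence $\liminf n\inf_fR(f)\ge V/C^2$, which proves the second claim.

In particular, $nR(f)$ is bounded away from zero, so $1+\|f\|^2\le CnR(f)$. By Lemma 2(a),
$$
|P_0(fI)|\le|E(wb_f)|+C\sigma^2(1+\|f\|)\le CR(f)^{1/2}.
$$
The variance of $\mathbb P_{\rm obs}(fI)$ is at most $C\|f\|^2/n\le CR(f)$. Take $f=\hat f$, which is independent of the data. The first claim follows because $\hat\psi=\mathbb P_{\rm obs}(\hat fI)$ with probability tending to one. ∎

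### Proof of Results from Section 3.2

*Proof of Theorem 2.* Condition on everything before round $j$, and suppose that the proposal of that round covers the truth. Write $\sigma=\sigma_{(j)}$ and $m=m_j$, so that $m^{-1}\le\tau\sigma^2$ and $m\sigma^4\le2\tau$.

Consider one block and one coordinate of $\theta$. By (A4) and Lemma 4(a),
$$
E(1_\Omega\|\Delta\|_*^2)\le2E\xi^2\le C\tau\sigma^2 .
$$
The first term on the right of (A5) has variance at most $C\tau\sigma^2$. By Lemma 3 and Markov's inequality, the error of the adjusted mean exceeds $\sigma/(2p^{1/2})$ with probability at most $C\tau+2/n\le C\tau$.

Let $i=K-j$. The $2i-1$ blocks are conditionally independent, and the error of their median can exceed this threshold only if at least $i$ of their errors do. Hence $|\mu_{j+1}-\theta_0|\le\sigma_{(j+1)}$ except with probability at most $p(4C\tau)^i$. The sum of these probabilities over $i\ge1$ is $O(\tau)$. The proposal in Step 2 therefore covers the truth with probability tending to one, and it is independent of the data used in that step.

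The number of observations used in Step 1 is at most
$$
\sum_{i\ge1}(2i-1)\,2\tau^{-1}4^{-i}\sigma_{(K)}^{-2}\le C\tau^{1/2}n=o(n).
$$
Moreover, $\tau^{-3/4}\le n^{1/2}\sigma_{(K)}\le2\tau^{-3/4}$, so (4) holds. Theorem 1 applies to the remaining $n-o(n)$ observations. Omitting $o(n)$ observations changes the mean of $\tilde\psi$ by $o_p(n^{-1/2})$. Each run simulates $N$ observations for each one that it uses, which gives the total cost. ∎

*Proof of Proposition 2.* Each empirical distribution has expected $\rho$-distance at most $n^{-1/4}$ from its population. The sum of these $O(\log n)$ distances therefore tends to zero in probability, uniformly over $\mathcal K$.

Every nonempty relatively open subset of $\mathcal K$ has positive prior probability. By compactness and continuity, the $\rho$-distance from $P_0$ to the nearest sampled population also tends to zero in probability, uniformly over $\mathcal K$. By the triangle inequality, the same holds for the selected population.

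A continuous injection on a compact set has a uniformly continuous inverse, so the selected parameter is uniformly consistent in $\mathbb R^p\times L^2(\nu)$. The bounds on the densities give $L^{-1}\le g\le L$, and show that $H(g-1)^2$ is at most a constant times the squared $L^2(\nu)$ error. Any $\tau_n$ that tends to zero slowly enough has the required property. ∎

### Proof of Results from Section 3.3

*Proof of Theorem 3(i).* We verify the assumptions of Theorem 2. Near $\theta_0$, the densities $p_\theta$ are bounded away from zero and infinity. Thus Condition 1 holds with constant $M$, and $I=1$ for small $\sigma$. Also, $\|\cdot\|$ and the $L^2(P_0)$ norm are equivalent to the Lebesgue norm $\|\cdot\|_2$.

Let $D$ be the dimension of $\mathcal F_\sigma$. In every run, $D\le C\sigma^{-k/r}\le Cn^{k/(2r)}$. We use two elementary properties of piecewise polynomials:
$$
\|f\|_\infty\le CD^{1/2}\|f\|_2\quad(f\in\mathcal F_\sigma),\qquad \inf_{f\in\mathcal F_\sigma}\|h-f\|_\infty\le C\sigma\|h\|_{C^r}. \tag{A6}
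$$

Let $f_\sigma$ be the Lebesgue $L^2$ projection of $\tilde\psi$ onto $\mathcal F_\sigma$. It converges to $\tilde\psi$. The difference $f_\sigma-\tilde\psi$ is orthogonal to $\mathcal F_\sigma$, so by (A6) its integrals against $p_{\theta_0}(\cdot\mid z)$ and $\dot p_{\theta_0}(\cdot\mid z)$ are $O(\sigma)$, uniformly in $z$. This gives Condition 4, and the same argument applies to each coordinate of $\theta$.

It remains to bound $\Lambda=\sup\{(\mathbb Pf)^2:f\in\mathcal F_\sigma,\ \|f\|_*=1\}$. In every run $m\sigma^2\tau^2\le C$, so $\|f\|_*=1$ implies $\sigma\|f\|\le C/\tau$. Hence
$$
|Pf-Gh_f|\le C\sigma\|f\|\le C/\tau,\qquad \sigma\|h_f\|_{C^r}\le C\sigma\|f\|\le C/\tau .
$$
We have $\tau^2Hh_f^2\le E(Gh_f)^2\le C/\tau^2$, and $H$ has a density bounded below, so $\|h_f\|_2\le C\tau^{-2}$. Approximating $h_f$ by a piecewise polynomial and using both parts of (A6) gives $\|h_f\|_\infty\le CD^{1/2}\tau^{-2}$. Thus $|Pf|\le CD^{1/2}\tau^{-2}$.

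Let $\varphi$ be an $L^2(\bar P)$-orthonormal basis of $\mathcal F_\sigma$, written as a vector. By (A6), $|\varphi(y)|^2\le CD$. By (A1),
$$
|(\mathbb P-P)f|\le m^{1/2}|(\mathbb P-P)\varphi| .
$$
Given $P$, the right side has mean at most $CD^{1/2}$, and changing one observation changes it by at most $C(D/m)^{1/2}$. The bounded differences inequality now gives
$$
{\rm pr}\{\Lambda>CD(\tau^{-4}+x)\}\le e^{-x},\qquad x\ge0 .
$$
Integrating this tail shows that we may take $B=CD(\tau^{-4}+\log n)$. The stated $N$ then satisfies Condition 5 in all runs, for all large $n$. ∎

For the lower bound we hide part of the information about $\psi$ in a sign pattern that can be learned only by simulation. Perturbation by bumps with random signs is standard in nonparametric testing, and Gerber & Polyanskiy (2024) establish a related trade-off between real and simulated samples for likelihood-free tests.

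*Proof of Theorem 3(ii).* We first construct a family of problems with no $\theta$. Put $\delta=\min(\eta,1/r)/(16+6k)$. For increasing integers $n_j$, $j\ge1$, let
$$
\lambda_j=n_j^{-1/2+2\delta},\qquad J_j=\lfloor8^{-j}\lambda_j^{-1/r}\rfloor,\qquad \rho_j=4^{-j}\tau_{n_j}.
$$
Choose each $n_j$ so large that
$$
\lambda_j\le1/2,\qquad J_j\ge n_j^{-\delta}\lambda_j^{-1/r}\ge1,\qquad 4^{-jk}\rho_j\ge2n_j^{-\delta}. \tag{A7}
$$
The last requirement can be met because $n^\delta\tau_n\to\infty$.

Let $\varphi$ be a nonzero smooth function supported inside $(0,1)^k$, bounded by one, and odd under reflection of the first coordinate about $1/2$. Divide the cube $Q_j=[2^{-j},2^{1-j}]^k$ into $J_j^k$ congruent cells. Let $\varphi_j$ equal, on the $l$th cell, a translated and dilated copy of $\varphi$ multiplied by a sign $\omega_{jl}$, and let it vanish outside $Q_j$. With $v_j(z)=\cos(2\pi jz_1)$ and further signs $t_j$, define
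$$
p(y\mid z)=1+\sum_j\lambda_j\varphi_j(y)v_j(z),\qquad \frac{dG_0}{dz}=1+\sum_jt_j\rho_jv_j,\qquad \gamma=\sum_j4^{-jk}\lambda_jv_j .
$$
The pilot at sample size $n$ is obtained from $G_0$ by keeping only the terms with $n_j<n$.

Every choice of signs gives a problem in $\mathcal M(k,r)$. The $j$th term of $p$ has $C^r$ norm at most $C\lambda_j(2^jJ_j)^r\le C4^{-jr}$, so $p$ is a $C^r$ density, and $p\ge1/2$. The densities of $G_0$ and of the pilot lie in $[2/3,4/3]$ and differ by at most $\tau_n/3$, so (3) holds. The bounded function
$$
f=\|\varphi\|_2^{-2}\sum_j2^{-jk}\varphi_j
$$
satisfies $E_0(f\mid Z)=\gamma(Z)$. Hence $\dot\psi(0,\kappa)=P_0\{fA(0,\kappa)\}$, and $V<\infty$. Since $\gamma$ is not constant, $V>0$.

The function $\gamma$ does not depend on the signs. The density of the data and the target are
$$
1+\tfrac12\sum_jt_j\rho_j\lambda_j\varphi_j,\qquad \psi_0=\tfrac12\sum_j4^{-jk}\lambda_j\rho_jt_j .
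$$
By (A7), reversing $t_j$ changes $\psi_0$ by at least $2n_j^{-1/2+\delta}$.

Now let all the signs be independent and uniform. Fix $j$, put $n=n_j$, and condition on every sign except $t_j$ and the $\omega_{jl}$. This determines the pilot. We show that $t_j$ cannot be recovered.

Let $n'=\lfloor n^{1+k/(2r)-\eta}\rfloor$. Consider two independent samples, of sizes $n$ and $n'$, with densities
$$
1+t_j\rho_j\lambda_j\varphi_j/2,\qquad 1+\lambda_j\varphi_j . \tag{A8}
$$
From these one can generate the data and the answers to all calls without knowing the remaining signs. All the densities involved give $Q_j$ the same probability, and the required conditional densities outside $Q_j$ are known. A draw that falls outside $Q_j$ is therefore replaced by one from the appropriate conditional density. To answer a call at $z$, use the next draw of the second sample, and if it lies in $Q_j$ reflect it within its cell with probability $\{1-v_j(z)\}/2$. This produces the density $1+\lambda_jv_j(z)\varphi_j$ on $Q_j$. Every adaptive method is thus a randomized function of the samples (A8).

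For two densities, write
$$
\mathsf h(x,x')=\int(x^{1/2}-x'^{1/2})^2,\qquad \mathsf d(x,x')=\int\frac{(x-x')^2}{x+x'} .
$$
Then $\mathsf h\le\mathsf d\le2\mathsf h$, and $\mathsf h$ is subadditive over products. Condition on the cell, if any, in which each draw falls. The law of these labels does not involve the signs. Given the labels and $t_j$, different cells are independent after averaging over the $\omega_{jl}$.

Consider a cell containing $n_{(l)}$ draws from the first sample and $n'_{(l)}$ from the second. Let $x_\pm$ and $x'_\pm$ be the joint densities of the two groups when their bump has sign $\pm$. By subadditivity,
$$
\mathsf d(x_+,x_-)\le n_{(l)}\lambda_j^2,\qquad \mathsf d(x'_+,x'_-)\le4n'_{(l)}\lambda_j^2 .
$$
Averaged over $\omega_{jl}$, the joint density in the cell is $(x_+x'_++x_-x'_-)/2$ if $t_j=1$, and $(x_-x'_++x_+x'_-)/2$ if $t_j=-1$. The difference of these is $(x_+-x_-)(x'_+-x'_-)/2$, and their sum is $(x_++x_-)(x'_++x'_-)/2$. The value of $\mathsf d$ between them is therefore
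$$
\tfrac12\,\mathsf d(x_+,x_-)\,\mathsf d(x'_+,x'_-)\le2n_{(l)}n'_{(l)}\lambda_j^4 .
$$
Sum over the cells and average over the labels. The value of $\mathsf h$ between the laws of the samples under $t_j=1$ and $t_j=-1$ is at most
$$
2nn'\lambda_j^4J_j^{-k}\le2n^{-\eta+(8+3k)\delta}\le2n^{-\eta/2}.
$$
Their total variation distance thus tends to zero as $j\to\infty$, and every test of $t_j$ has average error probability at least $1/2-o(1)$.

An estimate with error less than $n_j^{-1/2+\delta}$ identifies $t_j$. Hence ${\rm pr}(|\check\psi_{n_j}-\psi_0|\ge n_j^{-1/2+\delta})$, averaged over all the signs, is at least $1/2-o(1)$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some fixed choice of signs. ∎
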